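# SPLITTING WITHOUT AN IMPORTANCE FUNCTION: EXACT CONDITIONAL SAMPLING FROM A BETTER-THAN-RANDOM GUESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a splitting algorithm must know about its states to sample efficiently conditional on a rare event. The model is a finite sequence of finitely valued random variables with known transition probabilities. Suppose that whenever one of $d+1$ partial trajectories is more than $K$ times as likely to lead to the event as the others together, we can guess which one with probability at least $1/(d+1)+\eta$. We prove that this suffices to estimate the probability of the event with relative error $\varepsilon$, and to sample *exactly* from the conditional distribution. The expected work is polynomial in $d$, $K$, $1/\eta$, $1/\varepsilon$, the numbers of variables and values, and the logarithm of the inverse of the smallest trajectory probability. For counting the solutions that extend a given prefix, an efficient guess of this kind exists if and only if there is a fully polynomial randomized approximation scheme (FPRAS).

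Linear dependence supplies the guess for products of independent, finitely supported random matrices. This gives an FPRAS for the number of words of a given length with nonzero weight in a weighted automaton over the rationals or a finite field. It also gives polynomial-time tail estimation and exact conditional sampling for linear recursions with such matrices and symmetric power-law innovations. With Gaussian innovations, the estimation problem is NP-hard.

## 1 INTRODUCTION

We want to draw a random vector conditional on an event of very small probability $p$, and to estimate $p$. The vector may describe the coefficients of a random linear system whose output becomes unusually large, or an input on which two nearly equivalent automata disagree. Rejection sampling needs $1/p$ trials on average, and this can be exponential in the size of the model.

Splitting methods replicate the promising trajectories and discard the others (Kahn and Harris 1951). L'Ecuyer, Botev, and Kroese (2018) examined the generalized splitting method of Botev and Kroese (2012) as a sampler. They showed that a state picked from its output does not in general have the conditional distribution, even though sums over the output are unbiased. They bounded the total variation error after $n$ runs by $\mathcal O(p^{-1}n^{-1/2})$, noted that a better bound requires assumptions on the quality of the splitting, and asked for versions that converge faster. Botev and L'Ecuyer (2020) obtained the rates $n^{-1}$ and $n^{-2}$ for two stopping rules, with constants that depend on the moments of the output size.

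Those moments are governed by the *importance function*, which tells the algorithm how promising each state is. Finding a good one is the main difficulty in splitting (Garvels, Kroese, and Van Ommeren 2002; Dean and Dupuis 2009). The ideal choice is the probability $V(x)$ of the rare event given the current state $x$. A theorem of Sinclair and Jerrum (1989) shows, for self-reducible counting problems, that knowing $V$ within a polynomial factor is enough for an FPRAS. By this we mean an algorithm that achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

We show that no numerical information on $V$ is needed, and no ranking of the states either. It is enough to do slightly better than chance at recognizing a state that overwhelms a group of other states. The guess may be arbitrary when there is no such state. From such guesses we build a splitting algorithm that has small relative error (Theorem 1) and an exact sampler (Theorem 2), both with polynomial expected work. The condition is also necessary for approximate counting (Corollary 1). The algorithm differs from generalized splitting: it requires finitely valued inputs, reveals them one at a time, and uses no Markov chain moves.

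The benefit is that the condition can be checked when $V$ is out of reach. Among $d+1$ vectors in dimension $d$, one is a linear combination of the others, and no linear map can annihilate the others while sparing that one. This fact alone yields an FPRAS for the number of words of a given length with nonzero weight in a weighted automaton, over the rationals or a finite field (Theorem 3). The case of nonnegative weights is the FPRAS for nondeterministic finite automata of Arenas et al. (2021), later accelerated by Meel and de Colnet (2025). Their algorithms estimate unions of languages, a structure that is lost when paths can cancel. A real version of the same fact handles matrix recursions with symmetric power-law innovations (Theorem 4). Scalar heavy-tailed recursions were treated, in an asymptotic sense, by Blanchet, Hult, and Leder (2013).

Several ingredients come from earlier work.

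- Exhaustive branching followed by random pruning is used by Fearnhead and Clifford (2003).
- Keeping a point according to its largest possible share of a sum is sensitivity sampling (Langberg and Schulman 2010). Varadarajan and Xiao (2012) bound these shares by peeling.
- Lokshtanov, Saurabh, and Zehavi (2021) turn representative families of sets into approximate counting algorithms. A decision analogue of our condition is the selectivity of Selman (1979).
- Weighted lists of vectors over a field can be sparsified (Khanna, Putterman, and Sudan 2024; Quanrud 2024). Iterating an efficient sparsifier would be another route to the FPRAS in Theorem 3, although we have not seen this consequence stated.
- Our forced runs are a form of conditional sequential Monte Carlo (Andrieu, Doucet, and Holenstein 2010). Lee, Doucet, and Łatuszyński (2014) combined such runs with Bernoulli factories for exact sampling.
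- Göbel et al. (2024) make approximate samplers on finite spaces exact by a rarely used exponential-time computation. Our sampler uses a bounded expected number of splitting runs instead.

Section 2 gives the model and the algorithm. Section 3 proves the general results and discusses their sharpness. Section 4 applies them to linear models, and Section 5 concludes.

## 2 THE SPLITTING METHOD

Let $\mathbf Y=(Y_1,\dots,Y_\tau)$ be a random vector. A *state* of level $t$ is a sequence $x=(y_1,\dots,y_t)$ for which $P(x)=\mathbb P[Y_1=y_1,\dots,Y_t=y_t]$ is positive. We assume that each state of level less than $\tau$ has at most $s$ one-step extensions, which we can list with their conditional probabilities. A cost function $h\ge0$ can be evaluated on the states of level $\tau$. Our targets are

$$\mu=\mathbb E[h(\mathbf Y)]\qquad\text{and}\qquad \mathbb Q(y)=P(y)h(y)/\mu ,$$

where $\mu>0$ unless stated otherwise. If $h$ is the indicator of an event $B$, then $\mu=p$ and $\mathbb Q$ is the distribution of $\mathbf Y$ given $B$.

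We are given a number $\Lambda\ge\tau$ such that every state $y$ of level $\tau$ satisfies

$$P(y)\ge e^{-\Lambda},\qquad\text{and}\qquad \mathbb Q(y)\ge e^{-\Lambda}\ \text{ if } h(y)>0. \tag{1}$$

For an indicator, the first inequality implies the second. If in addition the $Y_t$ are fair bits, we can take $\Lambda=\tau$.

The ideal importance function $V(x)=\mathbb E[h(\mathbf Y)\mid (Y_1,\dots,Y_t)=x]$ is unknown. Fix integers $d,K\ge1$. In a tuple $(x_0,\dots,x_d)$ of states of the same level, with repetitions allowed, call the index $i$ *dominant* if

$$V(x_i)>K\sum_{j\ne i}V(x_j). \tag{2}$$

At most one index is dominant. We consider two kinds of rules. Each takes such a tuple and returns an index, using fresh randomness at every call.

1. A *guessing rule* with parameters $(d,K,\eta)$, where $\eta>0$, returns the dominant index with probability at least $1/(d+1)+\eta$ whenever there is one. Nothing is required on the other tuples.
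2. An *elimination rule* with error $\delta$ returns a dominant index with probability at most $\delta$. When it does return one, we say that it *errs*.

The parameters are assumed known. We charge unit cost for arithmetic operations, uniform random numbers, and calls to the model, to $h$, and to the guessing rule.

The algorithm carries a list of *particles* $(x_i,w_i)$, $1\le i\le n$, which are states of one level with positive weights. Write $W=\sum_iw_i$. An *allowance procedure* assigns a number $u_i\in(0,W]$ to each particle, using only the list and fresh randomness. The procedure is *safe* if its output always satisfies

$$u_iV(x_i)\le\sum_{j=1}^n w_jV(x_j)\qquad\text{for all } i. \tag{3}$$

Thus a particle of weight $u_i/N$ accounts for at most a fraction $1/N$ of the value of the list. Algorithm 1 applies Russian roulette to the particles that are lighter than this.

**Algorithm 1** Splitting with allowances

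```
Require: an integer N ≥ τ and an allowance procedure
L ← {(empty sequence, 1)}
for t = 1 to τ do
    replace each (x, w) in L by the particles (x', w P(x')/P(x)),
        one for each one-step extension x' of x
    compute allowances u_i for the particles (x_i, w_i) of L
    for each i, independently, do
        r_i ← min(1, N w_i / u_i)
        with probability r_i set w_i ← w_i / r_i, otherwise delete particle i
Z ← sum of w h(y) over (y, w) in L           // Z = 0 if L has become empty
if Z > 0, pick Y* from L with probability w h(y)/Z
return Z, and Y* if Z > 0
```

A state appears at most once in the list, and its weight is at least $P(x)\ge e^{-\Lambda}$. There are at most $e^\Lambda$ states of each level.

For a state $y$ of level $\tau$, the run *forced along* $y$ is the same algorithm, except that the particle whose state is a prefix of $y$ is never deleted. Its weight is still divided by $r_i$. We write $\mathbb P_y$ and $\mathbb E_y$ for forced runs, and $\mathbb P$ and $\mathbb E$ for ordinary ones.

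Algorithm 2 computes allowances from an elimination rule. A single elimination says little, and chaining eliminations would multiply the factors $K$. The algorithm instead finds a state that is eliminated against many *disjoint* groups.

**Algorithm 2** Allowances from an elimination rule

```
Require: particles (x_1, w_1), ..., (x_n, w_n)
q ← a prime with max(n, 2d) ≤ q ≤ 2 max(n, 2d);   I ← {1, ..., n}
while I is not empty do
    W_I ← sum of w_i over i in I;   Δ ← W_I / (3dq)
    fill the cells of {0, ..., 2d−1} × Z_q with indices from I,
        using each index i at most ⌊w_i/Δ⌋ times
    for each line {(j, a + bj mod q) : 0 ≤ j < 2d}, with a, b in Z_q, do
        repeat d times
            apply the rule to the states in d+1 cells of this line
                that have not yet been named on this line
            give one mark to the cell that the rule names
    i ← the index held by a cell with the most marks
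    u_i ← W_I / (6Kd);   remove i from I
return u_1, ..., u_n
```

The prime exists by Bertrand's postulate. The array can be filled because $\sum_{i\in I}\lfloor w_i/\Delta\rfloor\ge3dq-n\ge2dq$. Before each call, at least $2d-(d-1)=d+1$ cells of the line are still unnamed.

## 3 PROPERTIES OF THE METHOD

We first analyze the allowances, then the estimator $Z$, and then the distribution of $\mathbf Y^*$.

### 3.1 Safe Allowances at Each Level

**Proposition 1** Whatever the rule answers, Algorithm 2 makes at most $16d^3n^3$ calls and returns allowances $u_i\in(0,W]$ with

$$\sum_{i=1}^n\frac{w_i}{u_i}\le6Kd\left(1+\ln\frac{W}{\min_iw_i}\right). \tag{4}$$

If no call errs, the allowances satisfy (3).

*Proof.* There are $n$ passes of $dq^2$ calls each, and $q\le4dn$. Number the particles in their order of removal, and put $S_i=w_i+\dots+w_n$. Then $u_i=S_i/(6Kd)\le W$. For $i<n$ we have $w_i/S_i=1-S_{i+1}/S_i\le\ln(S_i/S_{i+1})$, while $w_n/S_n=1$. Summing gives (4).

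Now consider a pass in which no call errs. It distributes $dq^2$ marks among $2dq$ cells. The selected cell, which holds the index $i$, is therefore marked on at least $q/2$ different lines. On each of these lines, $V(x_i)$ is at most $K$ times the sum of $V$ over the other cells of the line.

Since $q$ is prime and $q\ge2d$, two different lines share at most one cell. The lines through the selected cell are thus disjoint apart from that cell. Adding their inequalities gives

$$\frac q2\,V(x_i)\le K\sum_{j\in I}\left\lfloor\frac{w_j}{\Delta}\right\rfloor V(x_j)\le\frac{3Kdq}{W_I}\sum_{j=1}^nw_jV(x_j).$$

This is (3) for $u_i=W_I/(6Kd)$. □

A guessing rule is converted into an elimination rule by a vote. We call it $k=\lceil\ln(1/\delta)/(2\eta^2)\rceil$ times on the same tuple and name an index that was returned *least* often. That index has frequency at most $1/(d+1)$. By Hoeffding's inequality, a dominant index has so low a frequency with probability at most $e^{-2k\eta^2}\le\delta$. The *voting procedure* is Algorithm 2 with this rule and with

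$$\delta=e^{-4\Lambda}/(256\,\tau d^3).$$

Call an allowance procedure *almost safe* if there is a safe procedure such that corresponding runs of the two, ordinary or forced, can be coupled to differ with probability at most $e^{-\Lambda}/16$.

**Proposition 2** The voting procedure is almost safe. In an ordinary or forced run that uses it, the expected number of particles kept at each level is $\mathcal O(NKd\Lambda)$, and the expected work is polynomial in $s,N,d,K,1/\eta$, and $\Lambda$.

*Proof.* A run makes at most $16\tau d^3e^{3\Lambda}$ eliminations, so the probability that one of them errs is at most $e^{-\Lambda}/16$. For the coupling, use the rule that replaces each erroneous answer by another index. This rule never errs, so it gives a safe procedure by Proposition 1.

Let $W_t$ and $M_t$ be the total weight and the number of particles after level $t$. Extending the states preserves the total weight, and ordinary roulette preserves its conditional mean. Forcing a particle with $r_i<1$ adds at most $w_i/r_i=u_i/N\le W_{t-1}/N$ to that mean. In either kind of run, the mean of $W_t$ is therefore at most $(1+1/N)^\tau\le e$.

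Given the list and its allowances, $M_t$ is a sum of independent Bernoulli variables. By (4) and the inequality $\ln z\le3z^{1/3}$, its conditional mean is at most

$$m=1+6NKd\,\bigl(1+\Lambda+3W_{t-1}^{1/3}\bigr).$$

Its conditional third moment is at most $m^3+3m^2+m$. Hence the mean of $M_t^3$ is $\mathcal O((NKd\Lambda)^3)$. The next call of Algorithm 2 has $n\le sM_t$, and each elimination uses $\mathcal O(\eta^{-2}(\Lambda+\ln d))$ guesses. Proposition 1 now gives the bound on the work. □

### 3.2 Estimating the Expectation

Let $w(y)$ be the final weight of a state $y$ of level $\tau$, with $w(y)=0$ if $y$ is absent from the final list.

**Proposition 3** For any allowance procedure, any state $y$ of level $\tau$, and any nonnegative function $G$ of the final list,

$$\mathbb E[w(y)\,G]=P(y)\,\mathbb E_y[G]. \tag{5}$$

In particular, $\mathbb E[Z]=\mu$.

*Proof.* The history of a run consists of its allowances and its survival decisions. Let $r^{(1)},\dots,r^{(\tau)}$ be the survival probabilities assigned to the prefixes of $y$. On the histories in which $y$ survives, the law of an ordinary run has density $\prod_tr^{(t)}$ with respect to the law of the forced run. On these histories $w(y)=P(y)/\prod_tr^{(t)}$, which proves (5). For the last claim, take $G=h(y)$ and sum over $y$. □

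**Proposition 4** For a safe procedure, any state $y$ of level $\tau$, and any $c\ge0$,

$$\mathbb E[Z^2]\le(1+1/N)^\tau\mu^2, \tag{6}$$

$$\mathbb E_y[Z]\le(1+1/N)^\tau\mu, \tag{7}$$

$$\mathbb P[Z\le c]\le\tau e^{-N/8}+(1+2/N)^\tau c/\mu. \tag{8}$$

*Proof.* Let $Z_t$ be the sum of $wV(x)$ over the list after level $t$. Then $Z_0=\mu$ and $Z_\tau=Z$. Extending the states does not change this sum, since $V(x)$ is the conditional mean of $V$ over the extensions of $x$.

Condition on everything that precedes the roulette at level $t$, including the allowances. In an ordinary run,

$$Z_t=\sum_i\beta_i\,w_iV(x_i)/r_i,$$

where the $\beta_i$ are independent Bernoulli variables with means $r_i$. Terms with $r_i=1$ are constant. For the others, (3) gives

$$w_iV(x_i)/r_i=u_iV(x_i)/N\le Z_{t-1}/N. \tag{9}$$

So $Z_t$ has conditional mean $Z_{t-1}$ and conditional variance at most $\sum_iw_iV(x_i)Z_{t-1}/N=Z_{t-1}^2/N$. This proves (6) by induction. By (9), forcing one $\beta_i$ to equal 1 raises the conditional mean by at most $Z_{t-1}/N$, which proves (7).

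For (8), put $\rho_t=Z_t/Z_{t-1}$ when $Z_{t-1}>0$. After the constant terms are cut into small pieces, $N\rho_t$ is conditionally a sum of independent variables in $[0,1]$ with total mean $N$. The Chernoff bound shows that $\rho_t<1/2$ has conditional probability at most $e^{-N/8}$.

Next, the polynomial $2-\rho+2(\rho-1)^2$ is positive everywhere. For $\rho\ge1/2$ it is at least $2-\rho+(\rho-1)^2/\rho=1/\rho$. The conditional mean of $\rho_t^{-1}\mathbb I(\rho_t\ge1/2)$ is thus at most $1+2/N$.

Let $\mathcal G$ be the event that $\rho_t\ge1/2$ at every level. We have shown that $\mathbb P[\mathcal G^c]\le\tau e^{-N/8}$ and that $\mathbb E[(\mu/Z)\mathbb I(\mathcal G)]\le(1+2/N)^\tau$. Markov's inequality gives (8). □

**Theorem 1** In the model of Section 2, suppose that we have a guessing rule with parameters $(d,K,\eta)$. For $0<\varepsilon<1$, Algorithm 1 with the voting procedure and $N=\lceil16\tau/\varepsilon^2\rceil$ satisfies

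$$\mathbb E[Z]=\mu\qquad\text{and}\qquad\mathbb P[\,|Z-\mu|>\varepsilon\mu\,]\le3/16.$$

Its expected work is polynomial in $s,d,K,1/\eta,\Lambda$, and $1/\varepsilon$.

*Proof.* Unbiasedness follows from Proposition 3, and the bound on the work from Proposition 2. For the coupled safe run, (6) gives $\mathrm{Var}[Z]/\mu^2\le e^{\tau/N}-1\le\varepsilon^2/8$. Chebyshev's inequality bounds its failure probability by $1/8$, and the coupling adds at most $1/16$. □

### 3.3 Sampling from the Conditional Distribution

For a safe procedure and $h(y)>0$, (5), Jensen's inequality, and (7) give

$$\mathbb P[\mathbf Y^*=y]=\mathbb Q(y)\,\mathbb E_y[\mu/Z]\ge(1+1/N)^{-\tau}\,\mathbb Q(y).$$

The state returned by a single run is therefore within $\tau/N$ of $\mathbb Q$ in total variation, however rare the event is. The remaining bias comes from dividing by the random total $Z$, as in L'Ecuyer, Botev, and Kroese (2018). We remove it by rejection, using forced runs to generate the acceptance coin.

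Take $N=\lceil16\Lambda\rceil$ and an almost safe procedure, and define

$$a(c,y)=\mathbb E_y\!\left[\frac{c}{c+Z}\right],\qquad b(c)=\mathbb P[Z\le c].$$

These numbers are unknown. However, one forced run lets us flip a coin with success probability $a(c,y)$, and one ordinary run does the same for $b(c)$.

**Proposition 5** If $c\ge\mu e^{-\Lambda}$, then $b(c)\le2c/\mu$ and $b(c)\le16\,a(c,y)$ for every $y$. Moreover, a coin with success probability $b(c)/(32\,a(c,y))$ can be flipped with at most $228/a(c,y)$ runs on average.

*Proof.* We have $\tau e^{-N/8}\le\Lambda e^{-2\Lambda}\le e^{-1}e^{-\Lambda}$. By (8) and the coupling, for every $c\ge0$,

$$b(c)\le(e^{-1}+1/16)\,e^{-\Lambda}+e^{1/8}c/\mu. \tag{10}$$

This is at most $2c/\mu$ when $c\ge\mu e^{-\Lambda}$. By (7), Markov's inequality, and the coupling, $\mathbb P_y[Z>3\mu]\le e^{1/16}/3+1/16<1/2$. Hence

$$a(c,y)\ge\frac{c}{2(c+3\mu)}\ge\frac{\min(1,c/\mu)}8\ge\frac{b(c)}{16}.$$

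Write $a=a(c,y)$ and $b'=b(c)/32$, so that $b'\le a/2$. We build the coin in three steps.

The first is the two-coin algorithm (Gonçalves, Łatuszyński, and Roberts 2017). Choose the $a$-coin or the $b'$-coin with equal probabilities, flip it, and repeat until a flip succeeds. The last coin flipped is the $b'$-coin with probability $\theta=b'/(a+b')\le1/3$. The expected number of flips is at most $2/a$.

The second step uses a theorem of Huber (2016). For known $C>1$ and $\zeta\in(0,1)$, and any unknown $\theta\le(1-\zeta)/C$, a $C\theta$-coin can be simulated exactly with at most $9.5\,C/\zeta$ flips of a $\theta$-coin on average. With $C=2$ and $\zeta=1/3$, a $2\theta$-coin costs at most 57 flips.

Finally, draw $J\ge1$ with $\mathbb P[J=j]=2^{-j}$, and report a success if $J$ independent $2\theta$-coins all succeed. This has probability $\sum_{j\ge1}\theta^j=\theta/(1-\theta)=b'/a$. The expected number of runs is at most $2\cdot57\cdot2/a$. □

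**Algorithm 3** Exact sampling (every run uses fresh randomness)

```
Require: an almost safe allowance procedure, and N = ⌈16Λ⌉
1. make a run and call its estimate c; if c = 0, start again
2. flip a b(c)-coin; if it fails, start again
3. make a run, giving Z and Y*; with probability c/(c + Z), start again
4. with probability b(c)/(32 a(c, Y*)) return Y*, otherwise start again
```

**Theorem 2** For any almost safe procedure, Algorithm 3 returns a state with distribution exactly $\mathbb Q$, and its expected number of runs is bounded by an absolute constant. In particular, in the model of Section 2, a guessing rule with parameters $(d,K,\eta)$ gives an exact sampler whose expected work is polynomial in $s,d,K,1/\eta$, and $\Lambda$.

*Proof.* A positive estimate is at least $P(y)h(y)$ for some $y$ with $h(y)>0$. By (1), it is at least $\mu e^{-\Lambda}$, so Proposition 5 applies whenever Step 1 is passed.

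Fix such a $c$. By (5), the probability that an execution of Step 3 leads to Step 4 with $\mathbf Y^*=y$ is

$$\mathbb E\left[\frac{w(y)h(y)}{c+Z}\right]=\frac\mu c\,\mathbb Q(y)\,a(c,y). \tag{11}$$

Given $c$, the round therefore returns $y$ with probability

$$\frac{\mu\,b(c)^2}{32\,c}\,\mathbb Q(y). \tag{12}$$

The first factor does not depend on $y$, so the returned state has distribution $\mathbb Q$.

Since $b$ is the distribution function of $c$, the event $b(c)\ge3/4$ has probability at least $1/4$. On this event $c>0$, because (10) gives $b(0)<3/4$. Also $\mathbb P[c>8\mu]\le1/8$, since $\mathbb E[c]=\mu$. With probability at least $1/8$, the first factor in (12) is thus at least $9/4096$. Each round succeeds with probability greater than $1/4000$.

By (11) and Proposition 5, the expected number of runs that a round spends in Step 4, given $c$, is at most

$$b(c)\sum_y\frac\mu c\,\mathbb Q(y)\,a(c,y)\,\frac{228}{a(c,y)}=228\,\frac{\mu\,b(c)}c\le456.$$

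The other steps use at most three runs. This bounds the expected total number of runs. The work bound of Proposition 2 holds for each run conditional on the past, uniformly in the forced state, and the last claim follows. □

### 3.4 Discussion on the Bounds

If $V$ is known within a factor $\rho$, naming the less promising of two states is an elimination rule with $d=1$ and $K=\lceil\rho^2\rceil$ that never errs. This is the situation of Sinclair and Jerrum (1989). In general, an elimination rule that never errs gives a guessing rule with $\eta=1/(d(d+1))$: guess uniformly among the $d$ indices that were not named.

For counting problems, our condition is necessary as well as sufficient. Let $R(I,y)$ be a polynomial-time predicate of an instance $I$ and a string $y\in\{0,1\}^\tau$, where $\tau$ is polynomial in the size of $I$. Let $\#(I,x)$ be the number of strings $y$ with prefix $x$ that satisfy $R(I,y)$.

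**Corollary 1** The function $\#(I,x)$ has an FPRAS if and only if there is a polynomial-time guessing rule for the counts $\#(I,\cdot)$ whose parameters $d$, $K$, and $1/\eta$ are polynomials in the size of $I$.

*Proof.* Given an FPRAS, estimate two counts with relative error $1/2$, each with success probability $7/8$, and return the index of the larger estimate. This is a guessing rule with parameters $(1,3,1/4)$.

Conversely, apply Theorem 1 to the extensions of $x$, with fair bits and with $h$ the indicator of $R$. At each level $V$ is proportional to the count, so the two notions of dominance agree. If the count is zero, then $Z=0$. Stopping the run when it exceeds 16 times the bound on its expected work raises the failure probability to at most $1/4$.

It remains to count bits. The weights at level $t$ are integer multiples of $(12KdN)^{-t}$, and a level with $n$ particles multiplies the total weight by at most $n$. All numbers therefore have polynomial length. A coin with rational bias needs a bounded expected number of fair bits. □

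The number of particles in Proposition 2 is linear in $dK$. This dependence cannot be improved.

**Proposition 6** Let $dK=2^\tau\ge2$. Consider an algorithm that learns about $h$ only by evaluating it and by calling an elimination rule that never errs. If it always achieves relative error $1/6$ with probability at least $3/4$, then for some $h$ on $\tau$ fair bits it makes at least $dK/2$ evaluations on average.

*Proof.* Compare $h\equiv1$ with the function that equals $dK$ at a uniformly chosen point and 1 elsewhere. The means are 1 and at least $3/2$, so the algorithm must tell the two cases apart. In both cases $1\le V\le dK$, so no index is ever dominant, and the rule may always return the index 0. The two executions then coincide until the chosen point is evaluated, which must happen with probability at least $1/2$. That probability is at most the expected number of evaluations for $h\equiv1$, divided by $dK$. □

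The polynomial in Proposition 2 has a high degree, because Algorithm 2 treats the rule as a black box. The next section shows that much cheaper allowances can be available in a specific model.

## 4 TWO LINEAR EXAMPLES

In both examples the $Y_t$ are independent. The allowances are computed without looking at the matrices that will be applied at later levels.

### 4.1 Products of Random Matrices over a Field

Let $\mathbb F$ be a field and let $v_0\in\mathbb F^d$. For each possible value $a$ of $Y_t$, let $A_t(a)$ be a $d\times d$ matrix over $\mathbb F$. Consider the event

$$B=\{A_\tau(Y_\tau)\cdots A_1(Y_1)\,v_0\ne0\}.$$

**Theorem 3** Suppose that the $Y_t$ are independent and take at most $s$ values each, and let $p=\mathbb P[B]$.

(a) For $0<\varepsilon<1$, there is an unbiased estimator of $p$ with variance at most $\varepsilon^2p^2/8$ that uses $\mathcal O(s\tau^2d^3\varepsilon^{-2}\ln(2s\tau d/\varepsilon))$ field operations on average, whatever the distributions of the $Y_t$.

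(b) If $p>0$, an exact sample of $\mathbf Y$ given $B$ can be drawn with $\mathcal O(s\tau\Lambda d^3\ln(2s\Lambda d))$ field operations on average.

(c) If $\mathbb F$ is the field of rationals or a finite field, and the probabilities are rational, then $p$ has an FPRAS.

*Proof.* Each particle of level $t$ carries its vector $v=A_t(y_t)\cdots A_1(y_1)v_0$. By independence, its value is $V=\mathbb P[Rv\ne0]$, where $R=A_\tau(Y_\tau)\cdots A_{t+1}(Y_{t+1})$ has the same distribution for all particles.

We use the following allowance procedure, whose update resembles the counters of Metwally, Agrawal, and El Abbadi (2005). Keep a basis $e_1,\dots,e_d$ of $\mathbb F^d$ with labels $\lambda_1,\dots,\lambda_d$. Start from the standard basis and zero labels, and process the particles in order of decreasing weight. If $v_i=0$, set $u_i=W$. Otherwise expand $v_i$ in the current basis. Among the indices with a nonzero coefficient, let $j$ have the smallest label, and set

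$$u_i\leftarrow\lambda_j+w_i,\qquad e_j\leftarrow v_i,\qquad\lambda_j\leftarrow u_i.$$

The new family is again a basis.

We claim that the following holds throughout, for every matrix $R$ and every $j$. If $Re_j\ne0$, then the processed particles with $Rv\ne0$ have total weight at least $\lambda_j$. This is true at the start. Suppose that $v_i$ replaces $e_j$ and that $Rv_i\ne0$. Then $Re_k\ne0$ for some $e_k$ in the expansion of $v_i$. The earlier particles with $Rv\ne0$ thus have weight at least $\lambda_k\ge\lambda_j$, and particle $i$ adds $w_i$. This proves the claim, and so

$$u_i\,\mathbb I(Rv_i\ne0)\le\sum_kw_k\,\mathbb I(Rv_k\ne0)\qquad\text{for all } R \text{ and } i.$$

Taking the identity for $R$ shows that $u_i\le W$ when $v_i\neq 0$. Taking expectations over $R$ shows that the procedure is safe.

The allowance of the $k$-th particle placed in position $j$ is the sum of the first $k$ weights placed there. The weights are decreasing, so this particle has $w_i/u_i\le1/k$. The particles with $v_i=0$ contribute at most 1 in total. Therefore

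$$\sum_iw_i/u_i\le1+d(1+\ln n).$$

By Jensen's inequality, the expected number $m_t$ of particles kept at level $t$ satisfies $m_t\le3Nd\,(1+\ln(1+sm_{t-1}))$, in ordinary and in forced runs. Since $m_0=1$, induction gives $m_t=\mathcal O(Nd\ln(2sNd))$.

If we maintain the inverse of the basis matrix, creating and processing a particle takes $\mathcal O(d^2)$ field operations. A run thus takes $\mathcal O(s\tau Nd^3\ln(2sNd))$ of them on average. Part (a) follows from Proposition 3 and (6) with $N=\lceil16\tau/\varepsilon^2\rceil$, noting that $Z=0$ if $p=0$. Part (b) follows from Theorem 2.

For (c), the remaining work consists of sorting and arithmetic on the weights. Weights at level $t$ are integer multiples of $(ND)^{-t}$, where $D$ is a common denominator of the input probabilities. Over the rationals, each vector is obtained by applying at most $\tau$ input matrices to $v_0$, and the inverse basis has entries of polynomial length by Cramer's rule. We truncate the run as in Corollary 1. □

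A weighted automaton gives the word $a_1\cdots a_\ell$ the weight $f^{\mathsf T}A(a_\ell)\cdots A(a_1)v_0$. Take uniform letters and a last deterministic matrix whose only nonzero row is $f^{\mathsf T}$. Theorem 3(c) is then an FPRAS for the number of words of length $\ell$, given in unary, that have nonzero weight. Applied to a difference of two automata, it approximates the number of words on which they disagree. Nondeterministic automata are the special case of 0–1 matrices over the rationals.

The general model can be exponentially more compact than that special case. Over $\mathbb F_2$, dimension $k+2$ suffices to test whether two consecutive $k$-bit blocks have odd inner product. In a nondeterministic automaton for this language, the accepted words that pass through a given state at their midpoint form a product set $S\times T$. All differences of elements of $S$ are orthogonal to $T$, so $|S||T|\le2^k$. There are $2^{k-1}(2^k-1)$ accepted words, so at least $(2^k-1)/2$ states are needed.

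### 4.2 Linear Recursions with Heavy-Tailed Innovations

Consider the recursion in $\mathbb R^d$ given by

$$\mathbf X_0=0,\qquad\mathbf X_t=A_t(Y_t)\,\mathbf X_{t-1}+\xi_t\,b_t(Y_t),$$

and the event $B=\{\|\mathbf X_\tau\|>\gamma\}$, where $\gamma>0$ and $\|\cdot\|$ is the maximum norm. The matrices, vectors, and probabilities are rational, with no sign or stability condition on the matrices. The $\xi_t$ are independent copies of a symmetric variable $\xi$, and are independent of $\mathbf Y$. We assume that the tail $\bar F(x)=\mathbb P[|\xi|>x]$ is positive and that, for known constants $C\ge1$ and $\alpha>0$,

$$\bar F(x/\lambda)\le C\lambda^\alpha\bar F(x)\qquad\text{for all } x>0,\ \lambda\ge1. \tag{13}$$

Student and symmetric Pareto distributions have this property. We charge unit cost for evaluating $\bar F$ and for sampling $\xi$, either unconditionally or given $|\xi|>x$.

**Theorem 4** Under these assumptions, with independent finitely valued $Y_t$ and $p=\mathbb P[B]>0$, we can estimate $p$ with relative error $\varepsilon$ and success probability $3/4$, and we can sample $(\mathbf Y,\xi_1,\dots,\xi_\tau)$ exactly given $B$. For fixed $C$ and $\alpha$, the expected work is polynomial in the size of the rational data and, for the estimate, in $1/\varepsilon$. The bound does not depend on $\gamma$.

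*Proof.* Write $\mathbf X_\tau=\sum_j\xi_jc_j$, where $c_j=A_\tau\cdots A_{j+1}b_j$ depends only on $\mathbf Y$. Define

$$E_j=\{|\xi_j|\,\|c_j\|>\gamma/\tau\},\qquad g(x)=\mathbb P[\,|\xi|x>\gamma/\tau\,],\qquad h(\mathbf Y)=\sum_{j=1}^\tau g(\|c_j\|).$$

Then $\mu=\sum_j\mathbb P[E_j]$. The function $g$ is nondecreasing, $g(0)=0$, and (13) gives $g(\lambda x)\le C\lambda^\alpha g(x)$ for $\lambda\ge1$.

We first construct an elimination rule for $h$. Attach to a state of level $t$ the vector of dimension $D=1+\tau d$ that lists the constant 1 and the products $A_t\cdots A_{j+1}b_j$ for $j\le t$, padded with zeros. For fixed $Y_{t+1},\dots,Y_\tau$, each $\|c_j\|$ is a seminorm of this vector.

Given $D+1$ such vectors, find a nontrivial linear relation among them, and name an index $i$ whose coefficient has the largest absolute value. Then $v_i$ is a combination of the others with coefficients in $[-1,1]$. Every seminorm $\psi$ satisfies $\psi(v_i)\le D\max_{k\ne i}\psi(v_k)$, so

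$$g(\psi(v_i))\le CD^\alpha\sum_{k\ne i}g(\psi(v_k)).$$

Sum over the $\tau$ seminorms and average over the future inputs. This shows that the rule never errs, with $D$ in the role of $d$ and $K=\lceil CD^\alpha\rceil$.

The nonzero values of $\|c_j\|$ lie in $[2^{-\ell},2^\ell]$ for a computable $\ell$ that is polynomial in the size of the data. Two nonzero values of $h$ therefore have ratio at most $\tau C4^{\ell\alpha}$, and (1) holds with a polynomial $\Lambda$ that does not depend on $\gamma$. By Theorems 1 and 2, we can estimate $\mu$ and sample from $\mathbb Q$ with polynomial expected work.

To pass from $h$ to $B$, we use the covering method of Karp, Luby, and Madras (1989). The triangle inequality gives $B\subseteq\bigcup_jE_j$. Changing the sign of $\xi_j$ preserves the distribution of $\mathbf X_\tau$ and moves it by $2\xi_jc_j$. Hence $\mathbb P[|\xi_j|\|c_j\|>\gamma]\le2p$, and (13) yields $\mu\le2C\tau^{\alpha+1}p$.

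Draw $\mathbf Y$ from $\mathbb Q$, and choose $j$ with probability proportional to $g(\|c_j\|)$. Draw $\xi_j$ conditional on $E_j$, and draw the other innovations unconditionally. The result has density $H/\mu$ with respect to the original distribution, where $H=\sum_j\mathbb I(E_j)$. Accept it with probability $\mathbb I(B)/H$.

An accepted sample has exactly the conditional distribution given $B$, and the acceptance probability is $p/\mu\ge1/(2C\tau^{\alpha+1})$. To estimate $p$, multiply an estimate of $\mu$ with relative error $\varepsilon/3$ by the acceptance frequency over $\mathcal O(C\tau^{\alpha+1}\varepsilon^{-2})$ trials. □

Both examples are close to intractable problems.

**Proposition 7** In the setting of Section 4.1, deciding whether the complement of $B$ has positive probability is NP-hard. In the setting of Section 4.2 with standard normal innovations, approximating $p$ within a factor 2 is NP-hard.

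*Proof.* Take a formula in conjunctive normal form with $k$ variables and $m\ge2$ clauses, and assign the variables by fair bits. Use one coordinate per clause, initially equal to 1. Each bit applies the diagonal 0–1 matrix that erases the clauses it satisfies. The final vector is zero exactly when the formula is satisfied. This proves the first claim.

For the second, add a coordinate $x_0$ that these matrices leave unchanged. Let the first step inject $\xi_1(1,\dots,1)$, and set $b_t=0$ afterwards. After the $k$ diagonal steps, apply the map $x\mapsto(mx_0-x_1-\dots-x_m,0,\dots,0)$. Then $\|\mathbf X_\tau\|$ is $|\xi_1|$ times the number of satisfied clauses.

Take $\gamma=m^2(k+2)$. If the formula is satisfiable, then $p\ge2^{-k}\bar F(\gamma/m)$. If it is not, the normal tail inequality $\bar F(x+z)\le e^{-xz}\bar F(x)$, valid for $x,z\ge0$, gives

$$p\le\bar F(\gamma/(m-1))\le e^{-(k+2)}\bar F(\gamma/m).$$

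The two bounds differ by a factor of at least $e^2>4$, and $\bar F(\gamma/m)$ can be computed to any fixed relative accuracy in polynomial time. □

## 5 CONCLUSION

For finitely valued sequential models with known transition probabilities, we have shown that splitting needs very little guidance. An inverse-polynomial advantage at recognizing a dominant state gives an unbiased estimator with small relative error and an exact conditional sampler, both with polynomial expected work. For prefix counting problems, this condition characterizes the existence of an FPRAS. In the two linear models studied here, it follows from linear dependence alone.

Our results are complexity bounds, and we have not tested the algorithms numerically. It would be useful to lower the cost of the general allowance procedure and to treat continuous inputs whose extensions cannot be listed. We also do not know whether Theorem 3 extends from weighted automata to weighted context-free grammars.
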